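\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title{Fairness in Independence Systems by a Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over the solutions of a combinatorial problem can be asked to give all elements the same chance of selection, or only to give each of them some minimum chance.
Hojny, Spieksma, and Wessel used linear programming duality to prove that the two requirements have the same optimal value in every independence system.
We prove their theorem by a single rule: read the lottery as a schedule, and let each element leave once it has received its share.
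The proof needs no duality, iteration, case distinction, or division, and it applies unchanged to integer weights.
Discarding surplus is a known idea; our contribution is a form of it that leaves almost nothing to verify.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}
Suppose that several radio transmitters share a channel for an hour, and that only certain sets of them can be on the air together.
You are given a schedule in which everyone transmits for at least ten minutes, and you are asked for one in which everyone transmits for exactly ten minutes.
Do you have to plan again?
You do not: each transmitter can switch off after its first ten minutes, since switching off causes no interference.

Such networks are among the applications that led Hojny et al.~\cite{HSW} to compare two measures of individual fairness.
\emph{Uniform fairness}~$p_U$ is the largest selection probability that a lottery over solutions can give to all elements exactly.
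\emph{Rawlsian justice}~$p_R$ is the largest that it can guarantee to all of them as a lower bound.
Their main result~\cite[Theorem~5]{HSW} is that~$p_U = p_R$ whenever subsets of solutions are solutions.
We ask how little is needed to prove this, and find that the remark about transmitters is already a complete argument.
Specifically:
\begin{itemize}
    \item We prove~$p_U = p_R$ for all independence systems, directly from the definitions.
    \item We observe that the same construction preserves integrality and increases the number of sets in use by at most one per element.
\end{itemize}

Section~\ref{sec:related} compares the proof with earlier arguments, and Section~\ref{sec:model} defines the two measures.
The proof is in Section~\ref{sec:proof}, and its by-products are in Section~\ref{sec:consequences}.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Terminology}
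Let~$A$ be a finite nonempty set, and let~$M$ be a family of subsets of~$A$ with~$\varnothing \in M$.
We call~$(A,M)$ an \emph{independence system} if~$M$ is closed under taking subsets.
The matchings of a graph are an example, as are its independent vertex sets.
For~$a \in A$, put~$M_a = \{m \in M : a \in m\}$.
For weights~$x \in \reals_+^M$ and a subfamily~$F \subseteq M$, put~$x(F) = \sum_{m \in F} x_m$.
The \emph{support} of~$x$ consists of the sets of positive weight.

\section{Related Work} \label{sec:related}
Hojny et al.~\cite{HSW} work with the duals of the linear programs for~$p_U$ and~$p_R$.
They perturb an optimal dual solution, checking feasibility in three cases, to show that each element occurs in a tight constraint.
This determines the signs of the dual variables, and strong duality finishes the proof.
Salem et al.~\cite{STE} apply the theorem in their study of minimax group fairness.

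In polyhedral terms, the theorem follows from an older fact: the convex hull of the incidence vectors of an independence system is downward closed in~$\reals_+^A$.
This fact is standard; see, for instance, its use by Davies et al.~\cite[proof of Lemma~3.1]{DDMNS}.
We know of three direct arguments for it, all of which discard surplus.

The first is iterative, and arises in convex decomposition methods such as that of Lavi and Swamy~\cite{LS}.
Weight is moved repeatedly from a set to a smaller one, either wholly or in part, until no surplus remains.
Versions are given by Parekh~\cite{Parekh}, Kraft et al.~\cite[Theorem~3]{KFB}, and Elbassioni et al.~\cite[Section~2.3]{EMR}.
Our construction describes the outcome of one run of Parekh's procedure in closed form, so that there are no intermediate solutions to maintain and no termination to check.

The second comes from fractional coloring.
Dvo\v{r}\'ak et al.~\cite[Section~2]{DSV} take a rational solution, clear its denominators, and assign a block of consecutive colors to each independent set.
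They also note that surplus colors can be removed from a vertex, and they convert colorings by subsets of~$[0,1]$ into distributions.
This is the closest precedent for our proof, and the idea of placing the sets side by side belongs to that literature.
We cut real intervals directly, so neither rationality nor a common denominator is needed.

The third is the folklore \emph{thinning} argument: sample a set from a distribution~$x$, and then retain each of its elements~$a$ with probability~$p/x(M_a)$.
This is the shortest argument we know, and we do not improve on its length.
Our proof is simpler in what it uses, since it has no second random experiment and forms no ratios or products of weights.
As a result, it also proves the integral statement in Corollary~\ref{cor:cover}, which does not follow from thinning or from the duality argument.

\section{Two Measures of Individual Fairness} \label{sec:model}
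We use the model of~\cite{HSW}.
A vector~$x \in \reals_+^M$ with~$x(M) = 1$ is a probability distribution on~$M$, and it selects the element~$a$ with probability~$x(M_a)$.
The two measures are
\begin{align}
    p_U &= \max\{\, p : x \in \reals_+^M,\ x(M) = 1,\ x(M_a) = p \text{ for all } a \in A \,\}, \label{eq:pu} \\
    p_R &= \max\{\, p : x \in \reals_+^M,\ x(M) = 1,\ x(M_a) \ge p \text{ for all } a \in A \,\}. \label{eq:pr}
\end{align}
Putting all weight on~$\varnothing$ is feasible in both programs with~$p = 0$.
We may therefore restrict~$p$ to~$[0,1]$, and both maxima are attained by compactness.

\section{Independence Systems} \label{sec:independence}

\subsection{The Stopping Rule} \label{sec:proof}
We read the weight~$x_m$ as the time for which the set~$m$ is scheduled.
The following lemma is the rule from the introduction.

\begin{lemma} \label{lem:stop}
    Let~$(A,M)$ be an independence system, and let~$x \in \reals_+^M$ and~$p \ge 0$ satisfy~$x(M_a) \ge p$ for all~$a \in A$.
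    Then there is a~$y \in \reals_+^M$ with~$y(M) = x(M)$ and~$y(M_a) = p$ for all~$a \in A$.
\end{lemma}
\begin{proof}
    Divide~$[0, x(M))$ into consecutive half-open intervals, one of length~$x_m$ for each~$m \in M$, and let~$S(t) \in M$ be the set whose interval contains~$t$.
    Each element~$a$ spends time~$x(M_a) \ge p$ in~$S(t)$, so there is a first moment~$t_a \ge 0$ by which it has spent exactly time~$p$ there.
    The set
    \[
        S'(t) = \{\, a \in S(t) : t < t_a \,\}
    \]
    is a subset of~$S(t)$, and hence belongs to~$M$.
    Let~$y_m$ be the total time for which the step function~$S'$ equals~$m$.
    Then~$y(M) = x(M)$, and~$y(M_a)$ is the time that~$a$ spends in~$S'(t)$, which is~$p$.
\end{proof}

\begin{theorem}[Hojny et al.~\cite{HSW}] \label{thm:main}
    Every independence system satisfies~$p_U = p_R$.
\end{theorem}
\begin{proof}
    Every solution of~\eqref{eq:pu} is a solution of~\eqref{eq:pr}, so~$p_U \le p_R$.
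    Lemma~\ref{lem:stop} turns an optimal solution~$(x, p_R)$ of~\eqref{eq:pr} into a solution~$(y, p_R)$ of~\eqref{eq:pu}, so~$p_U \ge p_R$.
\end{proof}

\begin{example}
    Consider the independent sets of a graph with vertex set~$V$ and a single edge~$\{u,v\}$.
    No such set contains both~$u$ and~$v$, so~$p_R \le \frac12$.
    Scheduling first~$V \setminus \{v\}$ and then~$V \setminus \{u\}$, each for time~$\frac12$, attains this bound.
    All vertices except~$v$ stop at time~$\frac12$, which leaves the sets~$V \setminus \{v\}$ and~$\{v\}$ with probability~$\frac12$ each.
    Thinning the same distribution with independent coins would spread it over~$2^{|V|-1}$ sets.
\end{example}

\subsection{Integrality and Support} \label{sec:consequences}
The proof of Theorem~\ref{thm:main} is complete.
We now read off two further known facts from the same construction.

For an integer~$b \ge 1$, call~$x \in \reals_+^M$ a \emph{$b$-fold cover} if~$x(M_a) \ge b$ for all~$a \in A$, and a \emph{$b$-fold partition} if equality holds for all~$a \in A$.
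Its \emph{weight} is~$x(M)$.
For~$b = 1$, the minimum weights are the fractional covering and partitioning numbers of the hypergraph~$(A,M)$.

\begin{corollary} \label{cor:cover}
    Let~$(A,M)$ be an independence system in which every element lies in some set.
    Then $b$-fold covers and $b$-fold partitions have the same minimum weight.
    This remains true if both are required to be integral.
\end{corollary}
\begin{proof}
    Every partition is a cover, and Lemma~\ref{lem:stop} with~$p = b$ turns a cover~$x$ into a partition~$y$ of the same weight.
    If~$x$ is integral, then all interval endpoints and all moments~$t_a$ are integers, so~$y$ is integral.
\end{proof}

The iterative procedures of~\cite{KFB,EMR} increase the size of the support by at most one per element.
Here this bound is a count of cuts.

\begin{corollary}
    In Lemma~\ref{lem:stop}, suppose that the support of~$x$ has size~$r$ and that exactly~$s$ elements satisfy~$x(M_a) > p$.
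    Then the vector~$y$ constructed there has support of size at most~$r + s$.
\end{corollary}
\begin{proof}
    An element with~$x(M_a) = p$ does not occur in~$S(t)$ for~$t \ge t_a$, so it is never removed.
    The other~$s$ moments~$t_a$ cut the~$r$ nonempty intervals into at most~$r+s$ pieces, and~$S'$ is constant on each piece.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
Uniform fairness and Rawlsian justice agree on independence systems because an element can leave a schedule without affecting any other element.
One stopping time per element therefore converts any Rawlsian-optimal distribution into a uniformly fair one of the same value.
The rule does not apply to the vertex sets covered by matchings, where vertices must leave in pairs, and there the two measures can indeed differ~\cite[Section~4.2]{HSW}.
It would be interesting to know what a rule of this kind can guarantee when elements have to leave in small groups.

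\end{document}
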